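\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\Net}{\mathcal N}
\newcommand{\eps}{\varepsilon}
\newcommand{\Err}{\operatorname{Err}}
\newcommand{\clip}{\operatorname{clip}}

\title{Exact and optimally stable ReLU realization of affine refinement iterates via patch bases and interleaved memory}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Affine refinement iterates of continuous piecewise linear data are known to be
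outputs of ReLU networks of fixed width and linear depth, provided the networks
are evaluated in real arithmetic. We construct exact realizations of the same
order of size, with bounded coefficients, that are also optimally stable. If
every neuron that performs arithmetic commits an error of at most \(\eps\), the
error in the \(n\)-th iterate is at most \(\eps\) plus a constant times the
largest modulus of continuity at \(\eps\) of the first \(n\) iterates. The
constant depends neither on \(n\) nor on \(\eps\). Up to this constant, no family
of exact realizations of any size does better. The result holds in every
dimension, for every expansive integer dilation and every finitely supported
matrix mask, without a convergence assumption. In particular, iterates bounded
in \(C^{0,\beta}\) are evaluated in \(b\)-bit arithmetic with error
\(O(2^{-\beta b})\), however large \(n\) is.

The proof writes the cascade in bases chosen from local patches of the target
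function, replays the residual orbit from interleaved memories, and corrects
the output by a sequence of shorter cascades. It also covers stage-dependent
masks of arbitrary magnitude and forcing from a fixed finite-dimensional space.
\end{abstract}

\section{Introduction}

\subsection{Background and motivation}

A refinement operator generates exponentially many affine pieces from a short
list of coefficients, and a deep ReLU network can reproduce the result exactly.
Daubechies et al.\ \cite{ddd} showed that \(n\) steps of scalar binary
refinement, applied to a compactly supported continuous piecewise linear (CPwL)
function, can be realized with fixed width and depth \(O(n)\). Gantumur and
Bolorkhuu \cite{folding} obtained the same size for binary affine operators
with matrix masks and arbitrary compactly supported CPwL forcing, with
exponentially bounded weights. The strongest result we know is their later
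lattice theorem \cite{lattice}, which has a second proof in \cite{period}. It
covers all dimensions and all expansive dilations, and gives bounded weights in
the stationary case.

These theorems concern real arithmetic. Finite-precision stability is left open
in \cite{folding} and is placed outside the scope of \cite{lattice}. Bounded
weights at depth \(O(n)\) guarantee only that errors are amplified by at most
\(C^n\), so they call for a word length proportional to \(n\).

This loss does occur. The unit-interval network of
\cite[Sections 4--5]{folding} passes through a state \(Z_n(x)\in\R^4\), from
which alone the output is computed. The state consists of a loop point
representing \(2^{n-1}x\) modulo \(1\) and a memory vector in \([-1,1]^2\), whose
old content is damped by a factor less than \(\frac13\) at each step. For
\(0\le x\le\frac12\), the loop points of \(x\) and \(x+\frac12\) coincide from the
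second step on. Hence
\[
  \|Z_n(x)-Z_n(x+\tfrac12)\|_\infty\le 2\cdot3^{2-n},\qquad n\ge2,
\]
and a perturbation of this size exchanges the two outputs. For the hat function
with its own mask \((\frac12,1,\frac12)\), the output then changes by
\(\frac12\), although every iterate is the same \(1\)-Lipschitz function. The
memories in \cite{lattice,period} have the same damped form.

We show that exactness, fixed width and linear depth force no such loss. The
networks can be made as well conditioned as the iterates themselves, at all
precisions simultaneously.

\subsection{Main results}

Let \(M\in\Z^{d\times d}\) be expansive, meaning that its eigenvalues have
modulus greater than one. For a finite set \(J\subset\Z^d\) and matrices
\(A_j\in\R^{p\times p}\), consider
\begin{equation}
\label{eq:W}
  (Vf)(x)=\sum_{j\in J}A_jf(Mx-j),\qquad Wf=Vf+B .
\end{equation}
Other lattices reduce to \(\Z^d\) by a linear change of variables. The setting
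of \cite{folding} is \(d=1\), \(M=2\). We write \(|\cdot|\) for the max norm and
\[
  \omega(f,\eps)=\sup\{|f(x)-f(x')|:|x-x'|\le\eps\}.
\]

Networks are fully connected, with ReLU hidden layers and an affine output
layer. In an \emph{\(\eps\)-evaluation} of a network \(\Net\) at \(x\), an
arbitrary error of modulus at most \(\eps\) is added to each input coordinate,
each hidden preactivation and each output coordinate. A hidden neuron
\emph{merely copies} in such an evaluation if its bias is zero and all terms of
its weighted sum vanish, except possibly one term with weight \(1\). The
evaluation is \emph{copy-exact} if no error is added at these neurons.
Fixed-point and floating-point arithmetic have this property.

Let \(\Err(\Net,\eps)\) be the supremum of the distance between the computed
output and \(\Net(x)\), over all \(x\in\R^d\) and all copy-exact
\(\eps\)-evaluations at \(x\). Define \(\Err^*(\Net,\eps)\) in the same way with
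all \(\eps\)-evaluations. Perturbing only the input and the output gives, for
every network,
\begin{equation}
\label{eq:lower}
  \Err^*(\Net,\eps)\ge\Err(\Net,\eps)\ge\omega(\Net,\eps)+\eps .
\end{equation}

\begin{theorem}[Main theorem]
\label{thm:main}
Let \(\gamma,B:\R^d\to\R^p\) be compactly supported and CPwL, and put
\[
  \Omega_n(\eps)=\max_{1\le m\le n}\omega(W^m\gamma,\eps).
\]
There is a constant \(C\) such that, for every \(n\ge1\), some ReLU network
\(\Net_n\) of width at most \(C\) and depth at most \(Cn\), with weights and
biases bounded by \(C\), satisfies \(\Net_n=W^n\gamma\) on \(\R^d\) and
\begin{equation}
\label{eq:main}
  \Err(\Net_n,\eps)\le C\,\Omega_n(\eps)+\eps,
  \qquad
  \Err^*(\Net_n,\eps)\le C\,\Omega_n(n\eps)+\eps
\end{equation}
for all \(0<\eps\le1\). If \(B=0\), or if \(d=1\) and the breakpoints of \(B\) are
rational, then \(\Omega_n\) may be replaced by \(\omega(W^n\gamma,\cdot)\).
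\end{theorem}

By \eqref{eq:lower}, any exact realizations \(\Net'_m\) of the iterates satisfy
\(\max_{m\le n}\Err(\Net'_m,\eps)\ge\Omega_n(\eps)+\eps\), whatever their size.
The first bound in \eqref{eq:main} is therefore optimal for the family, for
every choice of the data and every \(n\) and \(\eps\). In the two special cases it
is optimal for each network separately. The second bound says that noise in the
copying neurons costs at most \(\log_2n+O(1)\) further bits.

The network does not depend on \(\eps\). One set of weights is exact in real
arithmetic and remains accurate after rounding to \(b\) bits, even when \(n\) is
far larger than \(2^b\); see Corollary~\ref{cor:bits}.

\subsection{Contribution and relation to earlier constructions}

Without the estimates \eqref{eq:main}, Theorem~\ref{thm:main} is the stationary
theorem of \cite{lattice}. We keep the general plan of that paper, in which the
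residual orbit is run forward on a polyhedral torus and the cascade is evaluated
while the orbit is retraced. Polygonal controllers come from \cite{loop} and
residual memory from \cite{memory}. Selection between overlapping charts, and
the restoration of amplitude by scaling layers, come from
\cite{twochart,lattice}. We add three mechanisms.

\begin{enumerate}[label=(\roman*),leftmargin=2.5em]
\item \emph{Patch bases.} The state at each level consists of local increments
of a tail of the cascade, chosen with maximal volume. An error in the state is
then weighted by the oscillation at that level, and is amplified by at most a
fixed factor \(r\) per step. This factor stays the same when many refinement
steps are merged into one.

\item \emph{Interleaved memory.} Several memories are used in rotation. Together
with merging, this makes the replay tolerate errors up to \(c\theta^n\) for any
prescribed \(\theta<1\). The replayed orbit is then within \(O(\eps)\) of the true
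orbit of a nearby point.

\item \emph{Interval correction.} Larger errors can destroy the replay. We
therefore project the output onto intervals supplied by cascades of lengths
about \(n/2,n/4,\ldots\). In real arithmetic these projections do nothing. Under
perturbation, the longest cascade that still works restores the optimal
accuracy.
\end{enumerate}

Each mechanism draws on a known idea. Maximal-volume bases go back to Auerbach
and underlie cross approximation \cite{maxvol,ttcross}, and the dimension of a
space of local patches is a tensor-train rank \cite{alinouy}. The comparison of
orbits is the shadowing argument for expanding maps \cite{shadow}. Comparing
intervals from estimates of different resolution is familiar in adaptive
estimation \cite{gn}.

Other notions of stability have been studied nearby. Li and Wang \cite{liwang}
treat the convergence of nonstationary cascades under matching defects, and
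realize the finite cascades in real arithmetic. Karner, Kazeev and Petersen
\cite{kkp} show that rounding obstructs the training of networks with
exponentially many pieces. Our theorem concerns the evaluation of prescribed
networks.

\subsection{Organization}

Section~\ref{sec:patch} sets up refinement sums and their patch recursion.
Section~\ref{sec:select} turns this recursion into a CPwL update, and
Section~\ref{sec:memory} supplies the reversed orbit that it needs.
Section~\ref{sec:small} combines the two for exponentially small errors.
Section~\ref{sec:global} removes the restriction on the error and proves
Theorem~\ref{thm:main}, together with a stage-dependent version.

\section{Refinement sums and patch bases}
\label{sec:patch}

\subsection{Network and CPwL conventions}

Fix \(d,p,M,J\) and a finite-dimensional space \(\mathcal B\) of compactly
supported scalar CPwL functions on \(\R^d\). Until the proof of
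Theorem~\ref{thm:main}, the positive constants \(c,C\), and those implied by
\(O(\cdot)\), depend only on these data and on parameters explicitly fixed along
the way. They do not depend on \(n\), \(\eps\), \(x\) or the entries of the masks.
Matrix norms are induced by the max norm. We write \(\sigma(t)=\max\{t,0\}\), and
\(\clip_R\) for the coordinatewise projection onto \([-R,R]\). We often use
\begin{equation}
\label{eq:subadd}
  \omega(f,\lambda\eps)\le(1+\lambda)\,\omega(f,\eps),\qquad\lambda\ge0 .
\end{equation}

Two standard facts are needed. A CPwL map on a compact polyhedron, that is, on a
finite union of polytopes, has a bounded global extension computed by a ReLU
network; see \cite{relu-fem} and \cite[Remark 2.1]{lattice}. If such a map is
injective, its inverse is CPwL on the image.

A \emph{module} is a map computed by a ReLU network whose size, coefficients and
range are bounded by a constant. A \emph{program} is a sequence of \emph{steps}
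on a bounded number of real registers. Each step applies a module to some
registers, writes the result to some registers, and keeps the others. Only the
first step reads the input. In the network, a register is the difference of two
neurons. A result \(v\) is written as \((\sigma(v),\sigma(-v))\), and a kept pair
is passed on by neurons with one incoming weight \(1\) and no bias.

\begin{lemma}[Errors in one step]
\label{lem:step}
A program of \(m\) steps is a network of width at most \(C\) and depth at most
\(Cm\), with coefficients bounded by \(C\). In an \(\eps\)-evaluation, each written
result is within \(C\eps\) of the value of the module at the actual register
contents, and each kept register changes by at most \(C\eps\) per step. In a
copy-exact evaluation with \(\eps\le1\), kept registers do not change, and all
neuron values are bounded by \(C(1+|x|)\).
\end{lemma}

\begin{proof}
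The size bounds are clear. A step contains boundedly many neurons, and its
result is \(C\)-Lipschitz in the error added at each of them. The neurons of a
kept pair merely copy. Written pairs are bounded by \(C\) because modules have
bounded range, and this bounds the neurons of the following modules.
\end{proof}

\subsection{Support window and refinement sums}

Let \(V_1,\ldots,V_n\) be operators of the form \eqref{eq:W}, with arbitrary masks
supported in \(J\), and let \(B_0,\ldots,B_n\in\mathcal B^p\). Put \(F_{-1}=0\) and
\begin{equation}
\label{eq:sum}
  F_m=\sum_{i=0}^mV_1\cdots V_iB_i,\qquad 0\le m\le n .
\end{equation}
We call \(F=F_n\), with this decomposition, a \emph{refinement sum of length
\(n\)}. It is the output of the affine cascade that starts from \(B_n\) and applies
\(f\mapsto V_if+B_{i-1}\) for \(i=n,\ldots,1\). Its \emph{amplitude} and
\emph{modulus} are
\[
  S=\max_{0\le m\le n}\|F_m\|_\infty,\qquad
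  \Omega(\eps)=\max_{0\le m\le n}\omega(F_m,\eps).
\]

If \(g\) is supported in \(E\), then any product of \(i\) refinement operators maps
\(g\) to a function supported in \(M^{-i}E+M^{-1}J+\cdots+M^{-i}J\). Since
\(\sum_i\|M^{-i}\|<\infty\), there is an integer \(L\ge1\) such that all these
functions, for \(g\in\mathcal B^p\) and \(i\ge0\), are supported in
\(K=[-L,L]^d\). They vanish on \(\partial K\). In particular
\(F(\clip_Lx)=F(x)\) and \(S\le\Omega(L)\), so that \eqref{eq:subadd} gives
\begin{equation}
\label{eq:amplitude}
  S\eps\le(1+L)\,\Omega(\eps),\qquad 0\le\eps\le1 .
\end{equation}

The tails \(R_m=F-F_{m-1}\) have the form
\begin{equation}
\label{eq:tail}
  R_m=V_1\cdots V_mH_m=\sum_{j\in\Z^d}A^{(m)}_jH_m(M^m\cdot{}-j),
  \qquad
  H_m=\sum_{i=m}^nV_{m+1}\cdots V_iB_i ,
\end{equation}
where \(A^{(m)}\) is the finitely supported mask of \(V_1\cdots V_m\), and \(H_m\) is
supported in \(K\).

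\subsection{Maximal-volume patch bases}

Assume \(S>0\), so that \(\Omega(\eps)>0\) for \(\eps>0\). Set
\[
  Q=[-2L,2L]^d,\qquad \Lambda=2L\Z^d,\qquad r=p(6L+1)^d .
\]
We merge the refinement steps in blocks of a fixed length \(\ell\), to be chosen in
Section~\ref{sec:small}. Put
\begin{equation}
\label{eq:block}
  D=M^\ell,\qquad N=\lfloor n/\ell\rfloor,\qquad
  \rho=\|D^{-1}\|,\qquad\text{and assume}\quad \rho\le\frac1{2r}.
\end{equation}
Constants may now depend on \(\ell\). It is essential that \(r\) does not.

Fix one component \(f\) of \(F\). For \(0\le m\le N\), let \(g_m\) be the same
component of \(R_{\ell m}\), and put \(g_{N+1}=0\). Thus \(g_0=f\). Each \(g_m\) and
each \(g_m-g_{m+1}\) is a component of a difference of two partial sums, so its
modulus of continuity is at most \(2\Omega\). The \emph{patches} of a function
\(g\) at level \(m\) are
\[
  [g]_{m,k}(t)=g\bigl(D^{-m}(k+t)\bigr)-g(D^{-m}k),
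  \qquad t\in Q,\quad k\in\Z^d .
\]
The level-\(m\) patches of \(g_m\) and of \(g_m-g_{m+1}\) are bounded by
\begin{equation}
\label{eq:mu}
  \mu_m=2\,\Omega(3L\rho^m).
\end{equation}
These numbers are positive and nonincreasing in \(m\).

\begin{lemma}[Patch basis]
\label{lem:basis}
For \(0\le m\le N+1\) there are \(k_{m,1},\ldots,k_{m,r}\in\Z^d\) such that the map
\[
  \Phi_m=\mu_m^{-1}\bigl([g_m]_{m,k_{m,i}}\bigr)_{i=1}^r:Q\to[-1,1]^r
\]
has the following property. For each \(k\in\Z^d\) there is \(\tau\in[-1,1]^r\) with
\([g_m]_{m,k}=\mu_m\,\tau\cdot\Phi_m\). Moreover, \(\Phi_{N+1}=0\).
\end{lemma}

\begin{proof}
If all patches vanish, as they do for \(m=N+1\), any choice works. Otherwise,
\eqref{eq:tail} shows that each patch is a linear combination of components of
\[
  t\mapsto H_{\ell m}(t+j)-H_{\ell m}(j),\qquad j\in\Z^d .
\]
This function vanishes on \(Q\) when \(|j|>3L\). The patches therefore span a space
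of dimension \(r'\le r\). Only finitely many of them are nonzero. Choose \(r'\)
patches whose determinant, in some basis of this space, has maximal modulus. By
Cramer's rule, every patch is a combination of the chosen ones with coefficients
in \([-1,1]\). Complete the list by repetitions, with zero coefficients.
\end{proof}

\subsection{The patch recursion}

Let \(\mathcal S\) be the space of functions on \(Q\) spanned by the constant \(1\)
and by
\[
  t\mapsto\psi(M^it-j),\qquad \psi\in\mathcal B,\quad 0\le i<\ell,\quad j\in\Z^d .
\]
Only finitely many \(j\) contribute, so \(\mathcal S\) is a fixed
finite-dimensional space of CPwL functions. Let \(\mathcal Q\) be the finite set
\(\Lambda\cap(DQ+Q)\).

\begin{proposition}[Patch recursion]
\label{prop:recursion}
Let \(0\le m\le N\) and \(\kappa_m=r\mu_{m+1}/\mu_m\le r\). There are
\(\Psi_m\in\mathcal S^r\) and, for \(q\in\mathcal Q\), vectors \(w_{m,q}\in\R^r\) and
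matrices \(T_{m,q}\in\R^{r\times r}\) with
\[
  \|\Psi_m\|_\infty\le1,\qquad |w_{m,q}|\le1,\qquad \|T_{m,q}\|\le\kappa_m ,
\]
such that, whenever \(t\in Q\) and \(Dt-q\in Q\),
\begin{equation}
\label{eq:recursion}
  \Phi_m(t)=\Psi_m(t)+w_{m,q}+T_{m,q}\Phi_{m+1}(Dt-q).
\end{equation}
\end{proposition}

\begin{proof}
For \(k=k_{m,i}\), the definition of the patches gives
\begin{align*}
  [g_m]_{m,k}(t)
  ={}&[g_m-g_{m+1}]_{m,k}(t)
  +\Bigl(g_{m+1}\bigl(D^{-m}(k+D^{-1}q)\bigr)-g_{m+1}(D^{-m}k)\Bigr)\\
  &+[g_{m+1}]_{m+1,Dk+q}(Dt-q).
\end{align*}
After division by \(\mu_m\), the three terms define the \(i\)-th rows of the three
terms in \eqref{eq:recursion}.

By \eqref{eq:sum}, the function \(g_m-g_{m+1}\) is a linear combination of
functions \(\psi(M^hD^m\cdot{}-j)\) with \(\psi\in\mathcal B\), \(0\le h<\ell\) and
\(j\in\Z^d\). Hence the first term belongs to \(\mathcal S\), and it is bounded by
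\(\mu_m\). For \(q\in\mathcal Q\) we have \(|D^{-1}q|\le2L+2L\rho\le3L\), so the
second term is also bounded by \(\mu_m\). By Lemma~\ref{lem:basis}, the third term
equals \(\mu_{m+1}\tau\cdot\Phi_{m+1}(Dt-q)\) with \(|\tau|\le1\). Each entry of
\(T_{m,q}\) thus has modulus at most \(\mu_{m+1}/\mu_m\).
\end{proof}

\section{Chart selection with inexact candidates}
\label{sec:select}

We use the product atlas of \cite[Section 3.2]{lattice} and a variant of the
selector in \cite[Proposition 3.3]{lattice}. The point to be checked is what
happens when the candidates agree only approximately.

\subsection{Torus model and accurate states}

Parametrize \(\partial[-1,1]^2\) at constant speed by \(\R/4L\Z\). Doing this in
each coordinate gives a \(2\Lambda\)-periodic CPwL map
\[
  \iota:\R^d\to\Gamma=(\partial[-1,1]^2)^d\subset\R^{2d},
\]
which induces a bi-Lipschitz homeomorphism of \(\R^d/2\Lambda\) onto \(\Gamma\).

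The charts are indexed by \(\mathcal A=\Lambda/2\Lambda\), on which \(D\) acts. Write
\(\bar k\) for the class of \(k\in\Lambda\). Since \(\iota\) is injective on cubes of
side \(3L\), for each \(a\in\mathcal A\) there is a module \(t_a:\R^{2d}\to Q\) with
\[
  t_a(\iota(y))=y-k\qquad\text{if } \bar k=a\text{ and }|y-k|\le\tfrac32L .
\]
A \emph{state} is a family \(u=(u^a)_{a\in\mathcal A}\) of vectors in \(\R^r\). It is
\emph{\(E\)-accurate at level \(m\) over \(y\in\R^d\)} if
\[
  |u^{\bar k}-\Phi_m(y-k)|\le E
  \qquad\text{for all }k\in\Lambda\text{ with }|y-k|\le\tfrac32L .
\]

\subsection{The update module}

Let \(\chi(t)=\clip_1(5-4|t|/L)\). This equals \(1\) for \(|t|\le L\) and \(-1\) for
\(|t|\ge\frac32L\). With \(t=t_a(v)\), define
\begin{equation}
\label{eq:update}
  U_m(v,u)^a
  =\clip_1\max_{q\in\mathcal Q}\,
  \min\bigl\{\Psi_m(t)+w_{m,q}+T_{m,q}u^{Da+\bar q},\ \chi(Dt-q)\bigr\},
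\end{equation}
where the extrema are taken in each of the \(r\) coordinates. Since
\(\|\Psi_m\|_\infty\le1\), the coefficients of \(\Psi_m\) in a fixed basis of
\(\mathcal S\) are bounded. Hence \(U_m\) is a module, with bounds independent of
\(m\) and of the refinement sum.

\begin{lemma}[Stable update]
\label{lem:update}
If \(u\) is \(E\)-accurate at level \(m+1\) over \(Dy\), then \(U_m(\iota(y),u)\) is
\(\kappa_mE\)-accurate at level \(m\) over \(y\).
\end{lemma}

\begin{proof}
Let \(k\in\Lambda\) satisfy \(|y-k|\le\frac32L\), and put \(a=\bar k\), \(t=y-k\). Then
\(Dt-q=Dy-(Dk+q)\), and \(Dk+q\) has class \(Da+\bar q\). If \(|Dt-q|\le\frac32L\), the
first argument of the minimum is within \(\kappa_mE\) of \(\Phi_m(t)\), by
\eqref{eq:recursion}. Otherwise the second argument is \(-1\). As
\(|\Phi_m(t)|\le1\), every minimum is coordinatewise at most
\(\Phi_m(t)+\kappa_mE\).

Some \(q\in\Lambda\) satisfies \(|Dt-q|\le L\). It belongs to \(\mathcal Q\) and has
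\(\chi(Dt-q)=1\), so its minimum is at least \(\Phi_m(t)-\kappa_mE\). The final
clipping does not increase the distance to \(\Phi_m(t)\).
\end{proof}

\section{Backward replay by interleaved memory}
\label{sec:memory}

\subsection{Retraction and inverse branches}

Errors move the controller off \(\Gamma\), so we retract it before each use. For
\(z\in\R^2\), put \(w=\clip_1z\) and \(\pi(z)=w+\clip_{1-|w|}w\). This is a module
that fixes \(\partial[-1,1]^2\). If \(|z|\ge\frac12\), a largest coordinate of \(w\)
is sent to \(\pm1\) and the other stays in \([-1,1]\). Applying \(\pi\) to each pair of
coordinates therefore gives a Lipschitz retraction of the
\(\frac12\)-neighborhood of \(\Gamma\) onto \(\Gamma\). Consequently,
\begin{equation}
\label{eq:retract}
  |v-\iota(y)|\le\eta\le\tfrac12
  \quad\Longrightarrow\quad
  \pi(v)=\iota(y')\ \text{ for some }y'\text{ with }|y'-y|\le C\eta .
\end{equation}

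The map \(\iota(y)\mapsto\iota(Dy)\) is well defined and CPwL on \(\Gamma\). Extend it
to a module \(\mathcal F\). The endomorphism of \(\R^d/2\Lambda\) induced by \(D\) has
finite kernel. Hence there is \(\delta\in(0,1]\) such that distinct points of
\(\Gamma\) with the same image under \(\mathcal F\) are more than \(2\delta\) apart. The
CPwL map \((v,e)\mapsto(\mathcal F(v),v+e)\) is then injective on
\(\Gamma\times[-\delta,\delta]^{2d}\). Its inverse provides a module \(\mathcal P\)
with
\begin{equation}
\label{eq:branch}
  \mathcal P(\iota(Dy),z)=\iota(y)\qquad\text{whenever }|z-\iota(y)|\le\delta .
\end{equation}
Within this tolerance, an error in \(z\) has no effect on the result.

\subsection{The interleaved controller}

Choose an integer \(s\) with \(\alpha:=2^{-s}\le\delta/4\). The controller has one
position vector and \(s\) memory vectors, all in \(\R^{2d}\). It starts from
\(v_0=\iota(\clip_Lx)\) and \(z_0=\cdots=z_{s-1}=0\). The forward steps, for
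\(m=0,\ldots,N-1\), are
\begin{equation}
\label{eq:forward}
  v_{m+1}=\mathcal F(\pi(v_m)),\qquad z_{m+s}=\clip_2(v_m+\alpha z_m).
\end{equation}
Here \(v_{m+1}\) overwrites \(v_m\), and \(z_{m+s}\) overwrites \(z_m\). Now rename
\(\hat v_N=v_N\) and \(\hat z_m=z_m\) for \(N\le m<N+s\). The backward steps, for
\(m=N-1,\ldots,0\), are
\begin{equation}
\label{eq:backward}
  \hat v_m=\mathcal P(\pi(\hat v_{m+1}),\hat z_{m+s}),\qquad
  \hat z_m=\clip_2\bigl(\alpha^{-1}(\hat z_{m+s}-\hat v_m)\bigr).
\end{equation}
A memory error is multiplied by \(2^s\) once in every \(s\) steps. Its growth rate
is thus \(2\) per step, for every \(D\). After each \(\hat v_m\) we allow one
additional step that keeps the registers of the controller.

\begin{lemma}[Backward stable replay]
\label{lem:replay}
For every \(\eps\)-evaluation at \(x\) with \(0\le\eps\le c2^{-N}\), there is
\(\tilde x\in\R^d\) such that
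\[
  |\tilde x-\clip_Lx|\le C\eps,\qquad
  |\hat v_m-\iota(D^m\tilde x)|\le C\eps\quad(0\le m\le N).
\]
\end{lemma}

\begin{proof}
For \(N=0\), take \(\tilde x=\clip_Lx\). Let \(N\ge1\). The symbols in
\eqref{eq:forward} and \eqref{eq:backward} now denote the computed values at the
time of writing. Every reading occurs within a bounded number of steps after the
writing, so the value read differs from the value written by \(O(\eps)\). By
Lemma~\ref{lem:step} and \eqref{eq:retract}, there is a constant \(C_0\) with the
following property, provided \(c\) is small.
\begin{itemize}
\item[(\(*\))] If a step would write the position \(\iota(y)\) when executed exactly
on the actual register contents, then the retraction of the position read by the
next controller step is \(\iota(y')\), with \(|y'-y|\le C_0\eps\).
\end{itemize}

\emph{Forward pass.} By (\(*\)), the retracted positions are \(\iota(y_m)\), where
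\[
  |y_0-\clip_Lx|\le(C_0+1)\eps,\qquad |y_{m+1}-Dy_m|\le C_0\eps .
\]
Put \(\tilde x=D^{-N}y_N\) and \(x_m=D^m\tilde x\). Then \(x_N=y_N\), and
\(\|D^{-1}\|\le\frac12\) gives
\[
  |x_m-y_m|\le\tfrac12\bigl(|x_{m+1}-y_{m+1}|+C_0\eps\bigr).
\]
Hence \(|x_m-y_m|\le C_0\eps\) for all \(m\). This proves the bound on \(\tilde x\), and
shows that \(v_m=\iota(x_m)+O(\eps)\). Since \(\alpha\le\frac14\), induction shows
that \(|z_m|\le2\) and that the clipping in \eqref{eq:forward} is inactive. Thus
\begin{equation}
\label{eq:stored}
  z_{m+s}=\iota(x_m)+\alpha z_m+O(\eps),\qquad 0\le m<N .
\end{equation}

\emph{Backward pass.} Put \(\zeta_m=|\hat z_m-z_m|\), so that \(\zeta_m=0\) for
\(N\le m<N+s\). Suppose that, at the backward step \(m\), the retracted position is
\(\iota(\hat y_{m+1})\), and that
\begin{equation}
\label{eq:hyp}
  |\hat y_{m+1}-x_{m+1}|\le2C_0\eps,\qquad \zeta_{m+s}\le\delta/4 .
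\end{equation}
This holds for \(m=N-1\), with \(\hat y_N=y_N\). The point \(y=D^{-1}\hat y_{m+1}\)
satisfies \(|y-x_m|\le C_0\eps\). By \eqref{eq:stored}, the memory value read is
within
\[
  \zeta_{m+s}+2\alpha+O(\eps)\le\tfrac34\delta+O(\eps)\le\delta
\]
of \(\iota(y)\). By \eqref{eq:branch}, the exact result of \(\mathcal P\) is
\(\iota(y)\). Therefore \(\hat v_m=\iota(x_m)+O(\eps)\), and (\(*\)) gives the first
condition in \eqref{eq:hyp} for the next step.

Since \(\clip_2\) is \(1\)-Lipschitz and fixes \(z_m\), equations \eqref{eq:backward}
and \eqref{eq:stored} also give \(\zeta_m\le2^s(\zeta_{m+s}+C'\eps)\), with \(C'\)
independent of \(m\). It follows that
\(\zeta_m+2C'\eps\le2^s(\zeta_{m+s}+2C'\eps)\), and by iteration
\[
  \zeta_m\le2^{N+s-m}\cdot2C'\eps\le2^{s+1}C'c .
\]
For small \(c\) this is at most \(\delta/4\). So \eqref{eq:hyp} holds at every
backward step.
\end{proof}

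\section{Realization for exponentially small errors}
\label{sec:small}

The next theorem allows errors at all neurons, including those that merely copy.

\begin{theorem}[Small-error realization]
\label{thm:small}
Fix \(0<\theta<1\). For every refinement sum \(F\) of length \(n\) and amplitude at
most \(3\), there is a program of at most \(C(n+1)\) steps whose result \(\xi\)
satisfies
\[
  |\xi-F(x)|\le C\bigl(\Omega(\eps)+\eps\bigr)
\]
in every \(\eps\)-evaluation at \(x\in\R^d\) with \(0\le\eps\le c\,\theta^n\). In
particular, the program computes \(F\) exactly.
\end{theorem}

\begin{proof}
The case \(S=0\) is trivial. It suffices to treat one component \(f\), since the
\(p\) programs can run in parallel. Choose \(\ell\) so large that \eqref{eq:block}
holds and \(\theta^\ell\le1/r\). Then
\begin{equation}
\label{eq:range}
  \eps\le c\,\theta^n\le c\,r^{-N}\le c\,2^{-N}.
\end{equation}

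Run the controller of Section~\ref{sec:memory}. Put \(u_{N+1}=0\), and compute
\(u_m=U_m(\hat v_m,u_{m+1})\) as soon as \(\hat v_m\) is available, for
\(m=N,\ldots,0\). Lemma~\ref{lem:basis} with \(m=0\) and \(k=0\) gives
\(\tau\in[-1,1]^r\) such that \(f=f(0)+\mu_0\,\tau\cdot\Phi_0\) on \(Q\). The last step
returns
\[
  \xi=f(0)+\mu_0\,\tau\cdot\clip_1u_0^{\bar 0}.
\]
It is a module, because \(|f(0)|\le3\) and \(\mu_0\le12\).

Let \(\tilde x\) be given by Lemma~\ref{lem:replay}. The modules \(U_m\) are
uniformly Lipschitz, so the computed states satisfy
\[
  u_m=U_m\bigl(\iota(D^m\tilde x),u_{m+1}\bigr)+O(\eps).
\]
By Lemma~\ref{lem:update}, the state \(u_m\) is \(E_m\)-accurate at level \(m\) over
\(D^m\tilde x\), where \(E_{N+1}=0\) and \(E_m=\kappa_mE_{m+1}+C\eps\). Multiplying by
\(\mu_m\) gives \(\mu_mE_m=r\mu_{m+1}E_{m+1}+C\eps\mu_m\). By \eqref{eq:subadd} and
\eqref{eq:mu}, we have \(\eps\mu_m\le2(\eps+3L\rho^m)\Omega(\eps)\). Therefore
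\[
  \mu_0E_0=C\sum_{m=0}^Nr^m\eps\mu_m
  \le2C\,\Omega(\eps)\sum_{m=0}^N\bigl(r^m\eps+3L(r\rho)^m\bigr)
  \le2C\,(2c+6L)\,\Omega(\eps),
\]
where we used \eqref{eq:range}, \(r\ge2\) and \(r\rho\le\frac12\).

For small \(c\) we have \(|\tilde x|\le\frac32L\), so the accuracy of \(u_0\) applies
with \(k=0\). It gives \(|\xi-f(\tilde x)|\le r\mu_0E_0+C\eps\). Finally,
\(f(x)=f(\clip_Lx)\), and hence
\(|f(\tilde x)-f(x)|\le\Omega(C\eps)\le(1+C)\Omega(\eps)\).
\end{proof}

\section{Realization at every precision and stage-dependent data}
\label{sec:global}

\subsection{Shortening a cascade}

Let \(\varphi\) be the nodal hat function at \(0\) of the standard
\(\Z^d\)-invariant triangulation of the unit cubes. It is nonnegative and supported
in \([-1,1]^d\), and its integer translates sum to \(1\). Write
\(Ig=\sum_jg(j)\varphi(\cdot-j)\). Let \(\mathcal B'\) be the span of \(\mathcal B\) and
the functions \(\varphi(\cdot-j)\), \(j\in K\cap\Z^d\).

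\begin{lemma}[Shortened sums]
\label{lem:short}
Let \(F\) have length \(n\) and amplitude \(1\), and let \(0\le\nu\le n\). Put
\[
  F^{(\nu)}=F_{\nu-1}+V_1\cdots V_\nu\,IH_\nu,
  \qquad e_\nu=2\,\Omega(\|M^{-\nu}\|).
\]
Then \(F^{(\nu)}\) is a refinement sum of length \(\nu\) over \(\mathcal B'\), with
amplitude at most \(3\) and modulus at most \(\Omega+2e_\nu\). Moreover,
\(\|F^{(\nu)}-F\|_\infty\le e_\nu\).
\end{lemma}

\begin{proof}
The components of \(IH_\nu\) lie in \(\mathcal B'\), since \(H_\nu\) is supported in
\(K\). The operator \(I\) commutes with integer translations, so \eqref{eq:tail}
yields
\[
  (V_1\cdots V_\nu\,IH_\nu)(x)
  =\sum_{k\in\Z^d}R_\nu(M^{-\nu}k)\,\varphi(M^\nu x-k).
\]
This is a convex combination of values of \(R_\nu\) at points within
\(\|M^{-\nu}\|\) of \(x\). It is thus bounded by \(2\), and it differs from
\(R_\nu(x)\) by at most \(e_\nu\). The remaining claims follow because the other
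partial sums of \(F^{(\nu)}\) are \(F_0,\ldots,F_{\nu-1}\).
\end{proof}

\subsection{Interval correction and the stage-dependent theorem}

\begin{theorem}[Stable realization of refinement sums]
\label{thm:sums}
Every refinement sum \(F\) of length \(n\) and amplitude \(1\) is computed exactly on
\(\R^d\) by a network \(\Net\) of width at most \(C\) and depth at most \(C(n+1)\), with
coefficients bounded by \(C\), such that
\[
  \Err(\Net,\eps)\le C\,\Omega(\eps),\qquad
  \Err^*(\Net,\eps)\le C\,\Omega\bigl((n+1)\eps\bigr),\qquad 0<\eps\le1 .
\]
In copy-exact evaluations with \(\eps\le1\), all neuron values are bounded by
\(C(1+|x|)\). The constant depends only on \(d,p,M,J\) and \(\mathcal B\).
\end{theorem}

\begin{proof}
We again treat one component \(f\). Choose \(\theta<1\) with \(\theta^2\) larger than
the spectral radius of \(M^{-1}\), so that
\begin{equation}
\label{eq:theta}
  \|M^{-\nu}\|\le C\theta^{2\nu},\qquad\nu\ge0 .
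\end{equation}
Let \(c_1\le1\) and \(C_1\ge1\) be the constants of Theorem~\ref{thm:small} for
\(\theta\) and \(\mathcal B'\). Put \(\nu_0=n\) and
\(\nu_i=\lfloor\nu_{i-1}/2\rfloor\), stopping at the first index with \(\nu_i=0\).
For \(i\ge1\), set
\[
  \lambda_i=(2C_1+1)\,e_{\nu_i}+\theta^{2\nu_i}.
\]

\emph{Architecture.} The first step stores \(\clip_Lx\) in a register, which is
kept from then on. On its content we run successively the programs of
Theorem~\ref{thm:small} for \(F,F^{(\nu_1)},F^{(\nu_2)},\ldots\), reusing the working
registers. Let \(\xi_0,\xi_1,\ldots\) be the relevant components of their results.
They are written by modules, and \(\lambda_i\le C\). Hence a constant \(C_*\) bounds
\(|\xi_0|\) and all \(|\xi_i|+\lambda_i\) in every evaluation with \(\eps\le1\).

A running value \(Y\) is held in a single neuron \(h=Y+C_*\), initialized by
\(h=\sigma(\xi_0+C_*)\). For \(i\ge1\), the writing of \(\xi_i\) is followed by the two
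layers
\begin{equation}
\label{eq:correct}
  h\longmapsto
  \sigma\bigl(h+\sigma(\xi_i-\lambda_i+C_*-h)-\sigma(h-C_*-\xi_i-\lambda_i)\bigr).
\end{equation}
In the first of these layers, and between corrections, \(h\) is copied. A last step
returns \(\clip_1Y\). Since \(\sum_i(\nu_i+1)\le C(n+1)\), the size and coefficient
bounds hold.

Let \(Y_0\) be the initial running value and \(Y_i\) the value after the \(i\)-th
correction. In real arithmetic, \eqref{eq:correct} projects \(Y\) onto the interval
\(I_i=[\xi_i-\lambda_i,\xi_i+\lambda_i]\). It has two further properties.
\begin{enumerate}[label=(\alph*)]
\item In any \(\eps\)-evaluation, \(Y_i\) is within \(4\eps\) of the projection of the
incoming value onto \(I_i\), since four neurons are involved.
\item If the evaluation is copy-exact and \(|Y_{i-1}-\xi_i|\le\lambda_i-\eps\), then
\(Y_i=Y_{i-1}\). Indeed, the two inner neurons vanish even after perturbation, so
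the outer neuron merely copies.
\end{enumerate}
Property (a) and Lemma~\ref{lem:step} give the bound on the neuron values.

\emph{Exactness.} Consider a copy-exact \(\eps\)-evaluation with
\(0\le\eps\le c_1\). The stored input \(x'\) never changes, and
\(|x'-\clip_Lx|\le C\eps\). Put
\[
  f_*=f(x'),\qquad \eta=C_1\bigl(\Omega(\eps)+\eps\bigr).
\]
Call an index \(i\) \emph{reliable} if \(\eps\le c_1\theta^{\nu_i}\). If \(0\) is
reliable, then \(|\xi_0-f_*|\le\eta\). For a reliable \(i\ge1\),
Theorem~\ref{thm:small} and Lemma~\ref{lem:short} give
\begin{equation}
\label{eq:reliable}
  |\xi_i-f_*|\le\eta+(2C_1+1)e_{\nu_i}=\eta+\lambda_i-\theta^{2\nu_i}.
\end{equation}
When \(\eps=0\), all indices are reliable and \(\eta=0\). Then \(Y_0=f(x)\) lies in
every \(I_i\), so the output is \(f(x)\).

\emph{The first reliable index.} Now let \(\eps>0\). The last index is reliable.
Let \(i_0\) be the first reliable index; all later ones are reliable too. We claim
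that
\begin{equation}
\label{eq:restart}
  |Y_{i_0}-f_*|\le C_2\eta
\end{equation}
for a constant \(C_2\ge1\). This is clear if \(i_0=0\). Otherwise \(i_0-1\) is not
reliable, so
\[
  \eps>c_1\theta^{\nu_{i_0-1}}\ge c_1\theta^{2\nu_{i_0}+1}.
\]
By \eqref{eq:theta} and \eqref{eq:subadd}, this implies \(\lambda_{i_0}\le C\eta\).
Whatever the earlier programs returned, (a) gives
\(|Y_{i_0}-\xi_{i_0}|\le\lambda_{i_0}+4\eps\). Together with \eqref{eq:reliable},
this proves \eqref{eq:restart}.

\emph{The later corrections.} For \(i>i_0\), the interval \(I_i\) meets
\([f_*-\eta,f_*+\eta]\), by \eqref{eq:reliable}. The projection of any \(Y\) onto
\(I_i\) is therefore within \(\max\{|Y-f_*|,\eta\}\) of \(f_*\). By (a),
\begin{equation}
\label{eq:drift}
  |Y_{i_0+j}-f_*|\le C_2\eta+4j\eps .
\end{equation}
It remains to control the term \(4j\eps\). Let \(i=i_0+j\) with \(j\ge1\). By
\eqref{eq:reliable}, \eqref{eq:drift} and (b), we have \(Y_i=Y_{i-1}\) whenever
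\begin{equation}
\label{eq:idle}
  \theta^{2\nu_i}\ge(C_2+1)\eta+4j\eps .
\end{equation}
The lengths decrease strictly, \(2\nu_{i_0+1}\le\nu_{i_0}\), and
\(\eps\le\theta^{\nu_{i_0}}\). Hence
\[
  \theta^{2\nu_i}\ge\theta^{\nu_{i_0}}\theta^{-2(j-1)}
  \ge\eps\,\theta^{-2(j-1)}\ge(5j-C_3)\eps,
\]
with \(C_3\) depending only on \(\theta\). So \eqref{eq:idle} holds as soon as
\(j\eps\ge(C_2+1)\eta+C_3\eps\). Since \(\eps\le\eta\), only corrections with
\(j\eps\le C\eta\) can change \(Y\). Applying \eqref{eq:drift} to the last of them, or
\eqref{eq:restart} if there is none, shows that the output is within \(C\eta\) of
\(f_*\).

We have \(|f_*-f(x)|\le\Omega(C\eps)\), and \(\eps\le C\Omega(\eps)\) by
\eqref{eq:amplitude}. This proves the bound on \(\Err\) for \(\eps\le c_1\). For
\(c_1<\eps\le1\), the final clipping bounds the error by \(C\), while
\(\Omega(\eps)\ge c\) by \eqref{eq:amplitude}.

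\emph{General evaluations.} Put \(\eps'=(n+1)\eps\). If \(\eps'>c_1\), the final
clipping again suffices. Otherwise, the stored input stays within \(C\eps'\) of
\(\clip_Lx\), and the total change of \(Y\) between corrections is at most \(C\eps'\).
The estimates \eqref{eq:reliable} and \eqref{eq:restart} then hold with
\(f_*=f(x)\) and \(\eta=C\Omega(\eps')\). So does \eqref{eq:drift}, with an additional
term \(C\eps'\). As \(j\eps\le\eps'\le C\Omega(\eps')\), the bound on \(\Err^*\) follows.
\end{proof}

\subsection{Proof of the main theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let \(\mathcal B\) be spanned by the components of \(\gamma\) and \(W\gamma\). Since
\(W^{i+1}\gamma-W^i\gamma=V^i(W\gamma-\gamma)\), we have
\[
  W^n\gamma=W\gamma+\sum_{i=1}^{n-1}V^i(W\gamma-\gamma).
\]
This is a refinement sum of length \(n-1\) with partial sums
\(W\gamma,\ldots,W^n\gamma\). Its modulus is \(\Omega_n\), and its amplitude satisfies
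\(S\le C^n\), where \(C\) now depends on the mask as well. If \(S=0\), take the zero
network. Otherwise apply Theorem~\ref{thm:sums} to the sum divided by \(S\).

The last hidden layer holds each output coordinate as a pair of neurons. Append
\(k=\max\{0,\lceil\log_2S\rceil\}\le Cn\) layers \(h\mapsto\sigma(2h)\), and use the
output weights \(\pm2^{-k}S\), which have modulus at most \(1\). The new network
computes \(W^n\gamma\). The earlier error is multiplied by \(S\). The new hidden
layers contribute at most \(2S\eps\sum_{i\ge1}2^{-i}=2S\eps\), which is at most
\(C\Omega_n(\eps)\) by \eqref{eq:amplitude}. The output layer contributes at most
\(\eps\). This proves \eqref{eq:main}.

If \(B=0\), use instead the sum of length \(n\) with \(B_n=\gamma\) and \(B_i=0\) for
\(i<n\). Its only possibly nonzero partial sum is \(V^n\gamma\), so its modulus is
\(\omega(V^n\gamma,\cdot)\).

Finally, let \(d=1\) and let the breakpoints of \(B\) lie in \(q^{-1}\Z\) for a positive
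integer \(q\). Put \(\phi=(\varphi(q\cdot{}-i))_{0\le i<q}\). The components of the
functions \(\phi(M\cdot{}-j)\), \(j\in\Z\), span all compactly supported CPwL
functions with breakpoints in \((qM)^{-1}\Z\). Hence there are finitely supported
matrix sequences \(A'\) and \(A''\) with
\[
  B=\sum_jA'_j\,\phi(M\cdot{}-j),\qquad \phi=\sum_jA''_j\,\phi(M\cdot{}-j).
\]
The homogeneous operator with mask
\(\left[\begin{smallmatrix}A_j&A'_j\\0&A''_j\end{smallmatrix}\right]\) maps
\((f,\phi)\) to \((Wf,\phi)\). Use it for \(V_2,\ldots,V_n\), and use the same mask with
\(A''\) replaced by zero for \(V_1\). Then
\(V_1\cdots V_n(\gamma,\phi)=(W^n\gamma,0)\). This is a refinement sum of length \(n\)
with modulus \(\omega(W^n\gamma,\cdot)\), and the same argument applies.
\end{proof}

\subsection{Rounded arithmetic}

\begin{corollary}[Word length independent of depth]
\label{cor:bits}
Suppose that \(\sup_n\|W^n\gamma\|_\infty<\infty\), and let \(x\) range over a fixed
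bounded set. Evaluate \(\Net_n\) in binary fixed-point arithmetic with \(b\)
fractional bits and a sufficiently large constant number of integer bits. Round
the input, all weights and biases, and the result of every operation. There are
\(b_0\) and \(C\), independent of \(n\), such that for \(b\ge b_0\) the result differs
from \(W^n\gamma(x)\) by at most
\[
  C\bigl(\Omega_n(2^{-b})+2^{-b}\bigr).
\]
In particular, if the iterates are bounded in \(C^{0,\beta}\), \(0<\beta\le1\), the
error is at most \(C2^{-\beta b}\) for every \(n\). The same holds in floating-point
arithmetic with \(b\) significant bits whose normal range contains \([2^{-b},C]\).
\end{corollary}

\begin{proof}
The amplitude is bounded, so Theorem~\ref{thm:sums} and the preceding proof give
a constant \(C'\) bounding all neuron values in copy-exact evaluations with
\(\eps\le1\). The width and coefficients are bounded too. If the incoming values of
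a neuron are at most \(C'\), the rounded weighted sum therefore differs from the
exact weighted sum of these values by at most \(C''2^{-b}\). At a neuron that
merely copies there is no difference, because \(0\) and \(1\) are represented
exactly, and multiplying by them or adding \(0\) causes no rounding.

Put \(\eps=C''2^{-b}\), with \(C''\) large enough to cover the input as well, and
choose \(b_0\) so that \(\eps\le1\). If the layers computed so far belong to a
copy-exact \(\eps\)-evaluation, their values are at most \(C'\), and so the next layer
belongs to one too. By induction the whole computation is a copy-exact
\(\eps\)-evaluation. Now apply \eqref{eq:main} and \eqref{eq:subadd}.
\end{proof}

\begin{corollary}[Criterion for uniform stability]
The iterates have exact ReLU realizations \(\Net_n\) with
\(\sup_n\Err(\Net_n,\eps)\to0\) as \(\eps\to0\) if and only if they are uniformly
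equicontinuous. In that case fixed width, depth \(O(n)\) and bounded coefficients
suffice.
\end{corollary}

\begin{proof}
Combine \eqref{eq:lower} with Theorem~\ref{thm:main}.
\end{proof}

\begin{example}[The L\'evy--C curve]
In \cite[Example 7.3]{folding}, the polygonal approximants of this curve are a
fixed anchor plus \(W^n0=\sum_{m<n}V^mB\). The mask consists of two similarities of
ratio \(2^{-1/2}\), and \(B\) is supported in \([0,1]\). Hence \(V^mB\) is bounded by
\(C2^{-m/2}\) and has Lipschitz constant at most \(C2^{m/2}\). It follows that
\[
  \Omega_n(\eps)\le C\sum_{m\ge0}\min\{2^{-m/2},2^{m/2}\eps\}\le C\eps^{1/2}.
\]
In \(b\)-bit arithmetic, our networks therefore deliver \(b/2-O(1)\) correct bits
for every \(n\).
\end{example}

\section{Conclusions}

Affine refinement iterates in any dimension have exact realizations of fixed
width, linear depth and bounded coefficients whose sensitivity to rounding is,
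as a family, no greater in order than the sensitivity of the iterates to their
input. This answers the finite-precision question raised in \cite{folding}. For
stage-dependent cascades of amplitude one, the constants do not even depend on
the size of the masks.

Some questions remain. We do not know whether the factor \(n\) in the bound for
\(\Err^*\) can be removed, or whether \(\Omega_n\) can be replaced by
\(\omega(W^n\gamma,\cdot)\) for every forcing term. Our stage-dependent theorem
needs a fixed finite-dimensional forcing space, whereas the real-arithmetic
theorem of \cite{lattice} allows any forcing of bounded network size. We have
made no attempt to keep the constants small or to compute the patch bases
efficiently.

\end{document}
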